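# THE PRICE OF WAITING: MINIMAX REGRET OF ONLINE LLM ROUTING WITH EDGE TAKEOVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge–cloud assistant must learn from its own choices which queries are worth the wait for a cloud model. For a service in which the edge model takes over slow cloud requests, a recent analysis bounds the regret of kernel UCB after $N$ queries by $O(\Gamma_N\sqrt N)$, where $\Gamma_N$ is the kernel information. That analysis leaves open the optimal rate, the effect of takeover on the best achievable regret, and the choice of takeover time. We first give an anytime randomized router that removes a factor $\sqrt{\Gamma_N}$ from the bound, under the same assumptions and without knowing the variance. We then prove a matching lower bound inside the Pareto service model. For query dimension $d\ge2$, nondegenerate service parameters and large $N$, the minimax regret is

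$$\sigma\sqrt{\frac{N(\log N)^{d+1}}{(d+1)!\,(\log\log N)^d}}$$

up to absolute constants, where $\sigma^2$ is one plus the largest variance of the truncated waiting cost. Takeover therefore reduces the minimax regret itself, by a factor that grows polynomially with the deadline. Finally, we compete with an oracle that chooses a separate takeover time for every query, at the cost of a factor $(\log N)^{3/2}$.

## 1 INTRODUCTION

A cloud LLM often answers better than a local one, but its completion time can be long and unpredictable. A router learns about this trade-off only through the route that it selects, so users bear the cost of its exploration. Interrupting a slow cloud request and restarting it at the edge limits the cost of each trial. This raises the question of *how much utility every router must lose while learning, and how much of that loss takeover removes*.

Anonymous (2027) formulated this problem with Pareto cloud delays and a squared-exponential utility model. Their main theorem shows that kernel UCB with semi-adaptive (SA) calibration satisfies, with probability at least $1-\delta$ and for all $N$,

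$$R_N\le 2\sqrt{\frac{2N\Gamma_N}{\log2}\Big[4(e-1)\bar v_s\Gamma_N+B^2(2\lambda+2H)\Big]}. \tag{1}$$

Here $\bar v_s$ bounds the utility variance, $B$ is the utility range, $\lambda$ is the regularization, and $H=\log(6/\delta)$. Their resulting average regret is $O((\log N)^{d+1}/\sqrt N)$.

Three difficulties stand between (1) and a sharp answer. First, $\Gamma_N$ is polylogarithmic, so results that are optimal only up to logarithmic factors do not determine the rate. Second, comparing two upper bounds cannot show that takeover makes learning easier. A router might exploit the Pareto form and infer the tail from short delays, and a lower bound must rule this out. Third, the best takeover time depends on the query. Learning it involves a continuum of actions and censored observations.

We address these difficulties with randomized routing and two new lower-bound constructions. Our contributions are as follows.

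**(1) A smaller bound under the same assumptions.** We use the SA statistic to tune inverse gap weighting. The leading term becomes $O(\sqrt{vN\Gamma_N})$ for any valid variance bound $v$, which the router does not need to know (Theorem 1).

**(2) The minimax regret up to absolute constants.** We match this bound in every $\log N$ and $\log\log N$ factor, in the dimension-dependent coefficient, and in the delay variance (Theorem 2). This separates the minimax regrets of takeover and deadline-only service (Corollary 1).

**(3) A stronger oracle.** When the utility model holds at every threshold and the restart's mean utility does not depend on the threshold, we learn the route and the takeover time together. The regret is $O(\sqrt{N\Gamma_N}(\log N)^{3/2})$ (Theorem 3). For $d\ge3$, this is of smaller order than (1).

## 2 Related Work

**LLM routing.** Ding et al. (2024) and Ong et al. (2025) train routers offline, and Hu et al. (2025) select models online with kernel UCB. We take the service model, Assumptions 1 and 2, and the weighted estimator from Anonymous (2027), whose calibration builds on Jun & Kim (2024). That paper fixes the threshold and proves no lower bound.

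**Randomized and noise-adaptive exploration.** Inverse gap weighting is due to Abe & Long (1999) and Foster & Rakhlin (2020), and we use the log-barrier form of Foster et al. (2020). Combined with kernel ridge regression, it already gives $O(B\sqrt{N\Gamma_N})$, which scales with the range. Jin (2026) sharpens the dependence on the number of actions for linear models. Zhao et al. (2023) adapt to unknown variances, with a leading term linear in the feature dimension. Jia et al. (2024) obtain square-root dependence on model complexity when variances are revealed, up to logarithmic factors. Our bound adapts to an unknown uniform variance bound with no additional logarithm.

**Lower bounds.** The order of $\Gamma_N$ is known (Iwazaki, 2026; Janz et al., 2026). For kernel bandits without contexts, Ma & Scarlett (2026) prove $\Omega(\sqrt{N\Gamma_N/\log N})$. Li et al. (2019) obtain an extra factor $\sqrt{\log N}$ in linear contextual bandits by revealing a parameter digit by digit while rescaling the features. We borrow that idea. Our features have constant norm and cannot be rescaled, so we build the rescaling into the utility function. The result concerns contextual routing and does not close the gap in the problem without contexts.

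**Censored feedback.** Cayci et al. (2020) learn restart times without contexts, using the fact that a long wait reveals the outcomes of shorter ones. Chaining and interval splitting under one-sided feedback appear in Cesa-Bianchi et al. (2017) and Han et al. (2020). Zhang et al. (2023) extend regression-based exploration to feedback graphs. We combine these ideas with kernel regression on dyadic increments, which keeps the dependence on the number of thresholds logarithmic.

## 3 System Model and Problem Formulation

### 3.1 Online Edge–Cloud Service Process

In round $n$, the router receives a query $z_n$ in the unit ball of $\mathbb R^d$ and selects $a_n\in\{\mathsf{edge},\mathsf{cloud}\}$. Queries may depend on the past, and the router may randomize. Let $\mathcal F_n$ contain the past and $z_n$, and let $\mathcal G_n$ also contain $a_n$.

A cloud request has potential completion time $D_{\rm c}$ and is stopped at a cutoff $b$. Under *takeover service*, $b=s$ and an unfinished request restarts at the edge. Under *deadline-only service*, $b=D_{\max}$ and an unfinished request is rated zero. The router observes the rating $Y_n\in[0,1]$ and the total delay $D_n$.

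**Assumption 1** (Pareto cloud delay and bounded edge time). *For $t>0$,*

$$\Pr(D_{\rm c}>t\mid\mathcal G_n)=\min\{1,(x(z_n)/t)^{\alpha(z_n)}\},$$

*where the unknown functions $x$ and $\alpha$ take values in $[x_-,x_+]\subset(0,\infty)$ and $[\alpha_-,\alpha_+]\subset(1,2)$. Every direct or restarted edge attempt takes at most $d_e$.*

Every threshold is required to satisfy

$$4\max\{x_+,d_e\}\le s\le D_{\max}/2. \tag{2}$$

### 3.2 Utility and Kernel Representation

For $\beta>0$, the utility is $U_n=Y_n-\beta D_n$. Put $B=1+\beta D_{\max}$ and $r_n=(U_n+\beta D_{\max})/B\in[0,1]$. For $C\ge1$ and $h>0$, define

$$\kappa_0(z,z')=\tfrac{C^2}{2}\big(1+e^{-\|z-z'\|^2/(2h^2)}\big),\qquad \kappa((a,z),(a',z'))=\mathbf 1\{a=a'\}\kappa_0(z,z').$$

Let $\mathcal H$ be the RKHS of $\kappa$, with feature map $\Phi$. The kernel information is $\Gamma_N=\max\{1,\sup\frac12\log\det(I+K_N/\lambda)\}$, where the supremum is over Gram matrices of $N$ action–query pairs.

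**Assumption 2** (RKHS realizability). *We have $\mathbb E[U_n\mid\mathcal G_n]=f_{a_n}(z_n)$, and $g(a,z)=(f_a(z)+\beta D_{\max})/B$ satisfies $\|g\|_{\mathcal H}\le1$.*

### 3.3 Learning Objective

The cumulative regret and the minimax regret of the service with cutoff $b$ are

$$R_N=\sum_{n\le N}\big[\max_a f_a(z_n)-f_{a_n}(z_n)\big],\qquad R_N^*(b)=\inf_{\text{routers}}\ \sup_{\text{instances}}\ \mathbb ER_N .$$

An instance consists of a query process and feedback laws satisfying Assumptions 1 and 2. Routers in the infimum may know $N$ and all the constants above. Asymptotic statements keep these constants fixed.

## 4 Randomized Routing with Edge Takeover

### 4.1 Utility Estimation and Calibration

Write $\xi_n=(a_n,z_n)$. Starting from $V_0=\lambda I$ and $\widehat g_0=0$, set $u_n(\xi)=\|\Phi(\xi)\|_{V_{n-1}^{-1}}$, $w_n=\min\{1,1/u_n(\xi_n)\}$, and

$$V_n=V_{n-1}+w_n^2\Phi(\xi_n)\otimes\Phi(\xi_n),\qquad \widehat g_n=V_n^{-1}\sum_{i\le n}w_i^2r_i\Phi(\xi_i). \tag{3}$$

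Let $\widetilde g_n(a)$ be $\widehat g_{n-1}(a,z_n)$ clipped to $[0,1]$. With $H=\log(6/\delta)$, define

$$\ell_n=\frac{w_n^2u_n(\xi_n)^2}{1+w_n^2u_n(\xi_n)^2},\qquad P_n=\sum_{i\le n}\ell_iw_i^2\big(r_i-\widetilde g_i(a_i)\big)^2,\qquad q_n=\lambda+P_n+2H+\tfrac12. \tag{4}$$

Apart from clipping and constants, $q_n$ is the SA scale behind (1). We use it as an observable bound on the *cumulative* squared prediction error.

### 4.2 Online Routing and Update

**Algorithm 1** (SA-tuned inverse gap weighting). In round $n$:

1. If $u_n(a,z_n)>1$ for some route $a$, select such a route. Call this a *warm-up round*.
2. Otherwise, set $\gamma_n=\sqrt{2n/q_{n-1}}$ and $t_n=\gamma_n[\widetilde g_n(\mathsf{edge})-\widetilde g_n(\mathsf{cloud})]$. Select cloud with probability $2/(2+t_n+\sqrt{4+t_n^2})$, and edge otherwise.
3. Run the service, observe $r_n$, and update (3) and (4).

### 4.3 Learning the Takeover Time

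Now let an action be either $\mathsf{edge}$ or a cloud request with a threshold $s\in[s_-,s_+]$, where $s_-<s_+$ both satisfy (2). We identify a cloud action with its threshold. The oracle in $R_N$ then maximizes over all these actions. Let $Y_{\rm c}$ be the potential cloud rating, which may depend on $D_{\rm c}$. Only Theorem 3 uses the next assumption.

**Assumption 3** (A common model across thresholds). *The conditional law of $(Y_{\rm c},D_{\rm c})$ does not depend on the selected threshold. Given $\mathcal G_n$ and a takeover, the restart's utility $U_n+\beta a_n$ has mean $f_{\rm to}(z_n)$, where $(f_{\rm to}+\beta D_{\max})/B$ lies in the unit ball of the RKHS of $\kappa_0$. Assumption 2 holds for each threshold $s$, with cloud mean $f_s$.*

The condition on $f_{\rm to}$ holds automatically if a restart behaves like a direct edge call.

The router works in epochs $j=1,2,\ldots$ of length $T=2^j$, starting afresh in each. It uses the grid $s_i=s_-+i(s_+-s_-)/T$ for $0\le i\le T$. Repeated bisection of $(s_0,s_T]$ gives $j+1$ levels of dyadic intervals. Given the current prediction $\widetilde f_{n,\rm to}$ of $f_{\rm to}(z_n)$, define

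$$\widehat U_n(s)=Y_{\rm c}\mathbf 1\{D_{\rm c}\le s\}+\widetilde f_{n,\rm to}\mathbf 1\{D_{\rm c}>s\}-\beta\min\{D_{\rm c},s\}. \tag{5}$$

After a cloud request, this quantity is observable for every $s\le a_n$. The router maintains the following unweighted ridge regressors, with kernel $\kappa_0$ and regularization $1/T$.

| Target | Updated after | Label | Prediction clipped at |
|---|---|---|---|
| $f_{\mathsf{edge}}$ | an edge request | $U_n$ | $\pm B$ |
| $f_{\rm to}$ | a takeover | $U_n+\beta a_n$ | $\pm B$ |
| $f_{s_0}$ | a cloud request | $\widehat U_n(s_0)$ | $\pm2B$ |
| $f_{s''}-f_{s'}$, for each dyadic $(s',s'']$ | a cloud request with $a_n\ge s''$ | $\widehat U_n(s'')-\widehat U_n(s')$ | $\pm(\beta+4B/s_-)(s''-s')$ |

**Algorithm 2** (Routing with learned takeover). In epoch $j$, set $\Lambda_j=j^{d+1}/\log^d(j+1)+\log(1/\delta)$ and $\gamma=\sqrt{T/(j\Lambda_j)}$. In each round:

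1. Partition $(s_0,s_i]$ into dyadic intervals, at most one per level. Predict $f_{s_i}(z_n)$ by adding their predictions to that of $f_{s_0}(z_n)$.
2. Let $\widehat\Delta(a)$ be the predicted gap between $a$ and the best action in the ordered list $\mathsf{edge},s_0,\ldots,s_T$.
3. Draw $\tau\ge0$ with $\Pr(\tau\ge t)=1/(1+\gamma t)$. Among the actions with $\widehat\Delta(a)\le\tau$, select the first or the last, each with probability $1/2$.
4. Run the service and update the regressors.

## 5 Theoretical Guarantees

We first identify the noise scale of each service and the growth of kernel information, and then state the regret bounds. Appendices A–D contain the proofs. Define

$$\sigma_b^2=1+\beta^2\max_{x,\alpha}\operatorname{Var}(\min\{D_{\rm c},b\}),\qquad G_N=\frac{(\log N)^{d+1}}{(d+1)!\,(\log\log N)^d},$$

where the maximum is over the Pareto parameters allowed by Assumption 1. The matching bounds use the conditions

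$$d\ge2,\qquad C\ge2,\qquad \alpha_-<\alpha_+,\qquad \beta\max\Big\{d_e,\frac{\alpha_-x_+}{\alpha_--1}\Big\}\le\frac12. \tag{6}$$

The second condition makes constant utilities realizable. The last says that the mean wait for either model costs at most half of a perfect rating.

**Proposition 1** (Noise scale of a service). *Assume (2) and (6), and let $b\in\{s,D_{\max}\}$.*

*(a) Under Assumption 1, $\operatorname{Var}(U_n\mid\mathcal G_n)\le(5\sigma_b/4)^2$.*

*(b) There are $f_0\in[1/16,3/4]$, $t_0>0$ and cloud feedback laws $Q^t$, $|t|\le t_0$, with the following properties. Each $Q^t$ is a finite mixture of laws that satisfy Assumption 1 and each have mean utility exactly $f_0+t$. Moreover,*

$$\mathrm{KL}(Q^t\|Q^{t'})\le16(t-t')^2/\sigma_b^2. \tag{7}$$

Part (b) shows that knowing the Pareto form does not remove the tail variance. Small changes in the tail exponent from one query to the next prevent extrapolation from short delays.

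**Lemma 1** (Information growth). *As $N/\lambda\to\infty$, we have $\Gamma_N\le(1+o(1))G_{N/\lambda}$.*

This order of growth is known. We include a proof because we need the coefficient $1/(d+1)!$.

**Theorem 1** (Cumulative and average regret). *Suppose that Assumption 2 holds and that $\operatorname{Var}(U_n\mid\mathcal G_n)\le v$ for all $n$. For any $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_N\le6\sqrt{N\big[7v\Gamma_N+B^2(2\lambda+4H)\big]}+3B\Gamma_N\qquad\text{for all }N\ge1. \tag{8}$$

*In particular,*

$$\frac{R_N}{N}=O\left(\frac{(\log N)^{(d+1)/2}}{(\log\log N)^{d/2}\sqrt N}\right).$$

Theorem 1 does not require (6), and it applies with $v=\bar v_s$ whenever (1) does. Its first term is then at most an absolute constant times the right side of (1) divided by $\sqrt{\Gamma_N}$. Its second term is polylogarithmic.

**Theorem 2** (Minimax regret). *Assume (2) and (6). For $b\in\{s,D_{\max}\}$ and all sufficiently large $N$,*

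$$\frac{\sigma_b}{1600}\sqrt{NG_N}\ \le\ R_N^*(b)\ \le\ 20\,\sigma_b\sqrt{NG_N}. \tag{9}$$

*Algorithm 1 with $\delta=1/N$ attains the upper bound. The lower bound holds even for query sequences fixed before the interaction.*

**Corollary 1** (Smaller minimax regret through takeover). *Under the same conditions and for all sufficiently large $N$, the ratio $R_N^*(D_{\max})/R_N^*(s)$ is within an absolute constant factor of $\sigma_{D_{\max}}/\sigma_s$. The quantity $\sigma_s$ does not depend on $D_{\max}$, whereas*

$$\sigma_{D_{\max}}^2\sim\frac{2\beta^2x_+^{\alpha_-}}{2-\alpha_-}\,D_{\max}^{2-\alpha_-}\qquad(D_{\max}\to\infty).$$

Thus, for a sufficiently long deadline, no deadline-only router matches the asymptotic worst-case regret of Algorithm 1 with takeover. Each regret is measured against the oracle of its own service.

**Theorem 3** (Regret against query-dependent takeover). *Under Assumptions 1 and 3, with probability at least $1-\delta$, Algorithm 2 satisfies*

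$$R_N=O\Big((\log N)^{3/2}\sqrt{N\,[G_N+\log(1/\delta)]}\Big)\qquad\text{for all }N\ge16.$$

*The implied constant depends only on the service and kernel parameters. Under (6), every router for this problem has worst-case expected regret at least $\sqrt{NG_N}/1600$ for all sufficiently large $N$.*

## 6 Conclusion

We determined the minimax regret of fixed-threshold edge–cloud routing up to absolute constants under (6). The optimal rate is attained without knowledge of the variance, and it quantifies how much takeover reduces the cost of learning.

Some questions remain open. The lower bound does not cover $d=1$ or i.i.d. queries. The horizon from which (9) holds depends on all parameters and may be very large. For learned thresholds, a factor $(\log N)^{3/2}$ separates our bounds. Our results are theoretical, and we have not evaluated the routers empirically.

## A PREDICTION ERROR AND THE UPPER BOUND

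### A.1 Ridge and Martingale Tools

We use the following standard identities (Zhdanov & Kalnishkan, 2013).

**Lemma A.1** (Ridge identities). *Consider ridge regression with regularization $\lambda$, features $\phi_i$, labels $y_i$ and Gram matrix $K$. Let $\widehat y_i$ be the prediction from the first $i-1$ observations. Define $\ell_i$ by $\ell_i/(1-\ell_i)=\|\phi_i\|^2_{V_{i-1}^{-1}}$, where $V_i=\lambda I+\sum_{l\le i}\phi_l\otimes\phi_l$. Then*

$$\sum_i(1-\ell_i)(y_i-\widehat y_i)^2=\min_f\Big\{\lambda\|f\|^2+\sum_i(y_i-\langle f,\phi_i\rangle)^2\Big\},$$

$$\sum_i\ell_i\le-\sum_i\log(1-\ell_i)=\log\det(I+K/\lambda).$$

For $\phi_i=w_i\Phi(\xi_i)$, the log-determinant is at most $2\Gamma_N$ because $w_i\le1$. We have $\ell_n\le1/2$, with equality in warm-up rounds. Hence there are at most $2\Gamma_N/\log2\le3\Gamma_N$ warm-up rounds among the first $N$.

**Lemma A.2** (Sums and conditional means). *Let $Z_n\in[0,1]$ be adapted, with conditional means $\mu_n$, and let $H>0$. Each of the following holds for all $N$ with probability at least $1-e^{-H}$:*

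$$\sum_{n\le N}Z_n\le(e-1)\sum_{n\le N}\mu_n+H,\qquad \sum_{n\le N}\mu_n\le2\sum_{n\le N}Z_n+2H.$$

*Proof.* By convexity, the conditional means of $e^{Z_n}$ and $e^{-Z_n}$ are at most $e^{(e-1)\mu_n}$ and $e^{-\mu_n/2}$. Apply Ville's inequality to the resulting supermartingales. □

### A.2 The SA Scale Controls Cumulative Error

Put $p_n(a)=\widetilde g_n(a)-g(a,z_n)$, $p_n=p_n(a_n)$ and $\eta_n=r_n-g(\xi_n)$. Let $m_n=\mathbb E[w_n^2p_n^2\mid\mathcal F_n]\le1$ and $M_N=\sum_{n\le N}m_n$.

**Lemma A.3** (Calibration). *Under the conditions of Theorem 1, with probability at least $1-3e^{-H}$, all $N\ge1$ satisfy*

$$M_N\le2q_{N-1},\qquad q_N\le7v\Gamma_N/B^2+2\lambda+4H.$$

*Proof.* Define

$$X_n=w_n^2(2p_n\eta_n-p_n^2)=w_n^2\big[\eta_n^2-(r_n-\widetilde g_n(a_n))^2\big].$$

Apply Lemma A.1 with labels $w_nr_n$ and comparator $g$. Clipping can only reduce the squared loss, so

$$0\le\lambda+P_N+\sum_{n\le N}X_n. \tag{A.1}$$

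Given $\mathcal G_n$, the noise $\eta_n$ is centered and lies in an interval of length one. For $\mathcal G_n$-measurable $\theta\in[0,2]$, Hoeffding's lemma gives

$$\mathbb E[e^{\theta X_n}\mid\mathcal G_n]\le\exp\{-\theta(1-\theta/2)w_n^2p_n^2\}. \tag{A.2}$$

Take $\theta=1/2$. Since $e^{-3y/8}\le1-y/4$ on $[0,1]$, we obtain $\mathbb E[e^{X_n/2}\mid\mathcal F_n]\le e^{-m_n/4}$. By Ville's inequality, $\frac12\sum_{n\le N}X_n+\frac14M_N\le H$ for all $N$, except with probability $e^{-H}$. With (A.1), this gives $M_N\le2q_N-1$, which also holds at $N=0$. Thus $M_N\le M_{N-1}+1\le2q_{N-1}$.

For the second claim, we adapt the argument of Anonymous (2027, Proposition C.2). Since $P_N=\sum\ell_nw_n^2\eta_n^2-\sum\ell_nX_n$, adding $P_N$ to (A.1) yields

$$P_N\le\lambda+\sum_{n\le N}2\ell_nw_n^2\eta_n^2+\sum_{n\le N}(1-2\ell_n)X_n .$$

Lemma A.2 bounds the first sum by $4(e-1)v\Gamma_N/B^2+H$. Ville's inequality and (A.2) with $\theta=2(1-2\ell_n)$ bound the second by $H/2$. Each bound holds for all $N$ except with probability $e^{-H}$. Substitute into (4), using $4(e-1)<7$ and $H>1$. □

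### A.3 Proof of Theorem 1

*Proof.* Let $\Delta_n=\max_ag(a,z_n)-g(\xi_n)$ outside warm-up rounds, and let $\Delta_n=0$ in them. Outside warm-up, $w_n=1$ for either action. The selection probabilities $\pi_a$ satisfy

$$1/\pi_a-1/\pi_{a'}=\gamma_n[\widetilde g_n(a')-\widetilde g_n(a)].$$

For an optimal route $a^*$, Cauchy–Schwarz and the AM–GM inequality therefore give

$$\begin{aligned}\mathbb E[\Delta_n\mid\mathcal F_n]&=\frac{2-1/\pi_{a^*}}{\gamma_n}+\sum_a(\pi_a-\mathbf 1\{a=a^*\})p_n(a)\\&\le\frac{2-1/\pi_{a^*}}{\gamma_n}+\sqrt{m_n(1/\pi_{a^*}-1)}\ \le\ \frac1{\gamma_n}+\frac{\gamma_nm_n}4 .\end{aligned}$$

Since $q_n$ is nondecreasing, $\sum_{n\le N}1/\gamma_n\le\sqrt{2Nq_N}$. On the event of Lemma A.3,

$$\frac14\sum_{n\le N}\gamma_nm_n\le\frac{\sqrt N}2\sum_{n\le N:\,m_n>0}\frac{m_n}{\sqrt{M_n}}\le\sqrt{NM_N}\le\sqrt{2Nq_N}.$$

Lemma A.2 now gives, for all $N$,

$$\sum_{n\le N}\Delta_n\le2(e-1)\sqrt{2Nq_N}+\min\{H,N\}\le6\sqrt{Nq_N},$$

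where we used $\Delta_n\le1$ and $\min\{H,N\}\le\sqrt{NH}\le\sqrt{Nq_N/2}$. Add the warm-up rounds, multiply by $B$, and insert the bound on $q_N$. This proves (8) with failure probability at most $4e^{-H}<\delta$. Lemma 1 gives the average rate. □

### A.4 Proof of Lemma 1

*Proof.* The kernel $\kappa_0$ has features $C/\sqrt2$ and $C\varphi_\mu/\sqrt2$, where

$$\varphi_\mu(z)=e^{-\|z\|^2/(2h^2)}\frac{z^\mu}{h^{|\mu|}\sqrt{\mu!}},\qquad\mu\in\mathbb N_0^d. \tag{A.3}$$

For $|\mu|=j$, the multinomial theorem gives $\varphi_\mu^2\le h^{-2j}/j!$ on the unit ball. Put $L=\log(N/\lambda)$ and $m_*=L/\log L$. Hadamard's inequality in feature coordinates, applied to both routes, gives

$$\tfrac12\log\det(I+K_N/\lambda)\le O(L)+\sum_{j\ge0}\binom{j+d-1}{d-1}\log\Big(1+\frac{C^2e^L}{h^{2j}j!}\Big).$$

Uniformly for $j\le3m_*$, Stirling's formula gives $\log(h^{2j}j!)=j\log L+o(L)$. The terms with $j\le2m_*$ therefore sum to

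$$(1+o(1))\frac{Lm_*^d}{(d-1)!}\int_0^1y^{d-1}(1-y)\,dy=(1+o(1))\frac{Lm_*^d}{(d+1)!}.$$

For the remaining terms, use $\log(1+y)\le y$. The first resulting term is $e^{-L+o(L)}$, and successive ratios are at most $d/(h^2(j+1))=o(1)$. Their sum is $o(1)$. □

## B DELAY VARIANCE AND HARD PARETO MIXTURES

### B.1 Proof of Proposition 1(a)

*Proof.* The rating minus the cost of the edge time lies in $[-\beta d_e,1]$, so its standard deviation is at most $3/4$. A cloud request additionally pays $\beta\min\{D_{\rm c},b\}$. The triangle inequality in $L^2$ and Cauchy–Schwarz bound the total standard deviation by $3/4+\sqrt{\sigma_b^2-1}\le5\sigma_b/4$. □

### B.2 Proof of Proposition 1(b)

*Proof.* Let $(x,\alpha_*)$ attain the maximum in $\sigma_b$, and keep $x$ fixed. Let $p_\alpha$ be the density of $D=\min\{D_{\rm c},b\}$ with respect to Lebesgue measure on $[x,b)$ plus a unit atom at $b$. A subscript $*$ refers to $\alpha_*$.

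In the laws below, a restart takes no time and is rated zero. Both services then return $(Y,D)$, with $Y=0$ when $D=b$. Define

$$u(D)=\tfrac34\mathbf 1\{D<b\}-\beta D,\qquad\bar u(\alpha)=\mathbb E_\alpha u(D),\qquad\bar p=\Pr\nolimits_*(D<b).$$

By (2), $\Pr_\alpha(D<b)\ge3/4$. Together with (6), this gives $\bar u(\alpha)\in[1/16,3/4]$.

**Case 1: $\sigma_b^2\le3/2$.** Use the exponent $\alpha_*$, and let $Y$ be Bernoulli with mean $3/4+t/\bar p$ when $D<b$. The mean utility is $f_0+t$, where $f_0=\bar u(\alpha_*)$. Also,

$$\chi^2(Q^t\|Q^0)=\frac{16t^2}{3\bar p}\le\frac{64t^2}9\le\frac{12t^2}{\sigma_b^2}.$$

**Case 2: $\sigma_b^2>3/2$.** Choose an interval $I\subset[\alpha_-,\alpha_+]$ of positive length containing $\alpha_*$. Take it so short that $1/2\le p_\alpha/p_*\le2$ for $\alpha\in I$, and that $\bar u$ varies by at most $1/16$ on $I$.

The functions $p_\alpha/p_*$, $\alpha\in I$, span a dense subspace of $L^2(p_*)$. To see this, suppose that $\phi$ is orthogonal to all of them. Then

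$$\alpha\int_0^{\log(b/x)}\phi(xe^y)e^{-\alpha y}\,dy+\phi(b)(x/b)^\alpha=0\qquad(\alpha\in I).$$

The left side is entire in $\alpha$, so it vanishes identically. Setting $\alpha=0$ gives $\phi(b)=0$. Uniqueness of the Laplace transform then gives $\phi=0$ almost everywhere.

Both summands of $u$ are nonincreasing in $D$, so their covariance is nonnegative. Hence $\operatorname{Var}_*u\ge\sigma_b^2-1\ge\sigma_b^2/3$. Approximate $(u-\mathbb E_*u)/\operatorname{Var}_*u$ from the dense span, which contains the constants, and then center and rescale. We obtain $\alpha_1,\ldots,\alpha_k\in I$ and $\psi=\sum_ic_ip_{\alpha_i}/p_*$ such that

$$\sum_ic_i=\mathbb E_*\psi=0,\qquad\sum_ic_i\bar u(\alpha_i)=\mathbb E_*[u\psi]=1,\qquad\mathbb E_*\psi^2\le6/\sigma_b^2.$$

Set $f_0=k^{-1}\sum_i\bar u(\alpha_i)$ and $\pi_i^t=1/k+tc_i$. For small $|t|$, these weights form a probability vector and satisfy

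$$\sum_i\pi_i^t\,[f_0+t-\bar u(\alpha_i)]=0. \tag{B.1}$$

Component $i$ has Pareto exponent $\alpha_i$. Given $D<b$, its rating is Bernoulli with mean

$$\frac34+[f_0+t-\bar u(\alpha_i)]\frac{p_*(D)}{\bar p\,p_{\alpha_i}(D)}.$$

For $|t|\le1/32$, the correction has modulus at most $(3/32)(8/3)=1/4$, so this is a valid probability. Integrating shows that every component has mean utility $f_0+t$.

Let $Q^t$ mix the components with weights $\pi_i^t$. By (B.1), the rating corrections cancel at every value of $D$. Thus the law of $Y$ given $D$ does not depend on $t$, while $D$ has density $k^{-1}\sum_ip_{\alpha_i}+t\psi p_*$. It follows that

$$\chi^2(Q^t\|Q^0)\le2t^2\,\mathbb E_*\psi^2\le12t^2/\sigma_b^2.$$

**Both cases.** We have $dQ^t/dQ^0=1+tS$, with $S$ bounded and $\mathbb E_{Q^0}S^2\le12/\sigma_b^2$. Shrink $t_0$ so that $t_0|S|\le1/4$. Then

$$\mathrm{KL}(Q^t\|Q^{t'})\le\chi^2(Q^t\|Q^{t'})=(t-t')^2\,\mathbb E_{Q^0}\frac{S^2}{1+t'S}\le\frac{16(t-t')^2}{\sigma_b^2}.\qquad\square$$

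## C MINIMAX REGRET

### C.1 Embedding a Sequence of Tests

We place many movable zeros in the utility gap. The first query coordinate locates each zero one ternary digit at a time. The second coordinate controls a multiplier that keeps the gap at the same order for every digit.

Put $L=\log N$ and

$$m=\Big\lfloor\Big(\frac d{d+1}\Big)^2\frac L{\log L}\Big\rfloor,\qquad m'=\lceil m/d\rceil,\qquad J=\Big\lfloor\frac L{7(d+1)}\Big\rfloor.$$

Let $\mathcal N=\{\nu\in\mathbb N_0^d:|\nu|\le m\}$ and $\mathcal N'=\{\nu\in\mathcal N:\nu_2<m'\}$. The number of tests is

$$M=J|\mathcal N'|=J\Big[\binom{m+d}d-\binom{m-m'+d}d\Big]\sim\frac{1-(1-1/d)^d}{7}\Big(\frac d{d+1}\Big)^{2d}G_N.$$

The coefficient of $G_N$ is at least $(1-e^{-1})e^{-2}/7>1/100$, so $M\ge G_N/100$ for large $N$. Set

$$n_0=\lfloor N/M\rfloor,\qquad\varepsilon=\sigma_b/\sqrt{160n_0}=N^{-1/2+o(1)}.$$

Write $\|\cdot\|_{\rm SE}$ for the RKHS norm of $e^{-\|z-z'\|^2/(2h^2)}$.

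**Lemma C.1** (Embedded tests). *Let $d\ge2$. There is $c>0$ such that the following holds with $E=e^{cm}$ for all large $N$. For each $\omega\in\{\pm1\}^{\mathcal N'\times[J]}$, there are a function $F_\omega$ and $Mn_0$ distinct queries, divided into blocks $(\nu,j)$ of size $n_0$, such that:*

1. *$\|F_\omega\|_{\rm SE}=o(1)$;*
2. *the queries in block $(\nu,j)$ depend only on $\omega_{\nu,1},\ldots,\omega_{\nu,j-1}$;*
3. *every query $z$ in that block satisfies*

$$F_\omega(z)=\varepsilon\sum_{l=j}^J3^{j-l}\omega_{\nu,l}+O(\varepsilon/E). \tag{C.1}$$

*All estimates are uniform in $\omega$ and in the query.*

*Proof.* **Step 1: polynomials.** Define the nodes $\bar z_\nu=\nu/(2m)$, which have norm at most $1/2$, and the polynomials

$$\mathcal L_\nu(z)=\binom{m-2m\sum_iz_i}{m-|\nu|}\prod_{i=1}^d\binom{2mz_i}{\nu_i},$$

$$\Pi_1(z_1)=\prod_{l=0}^m\Big(z_1-\frac l{2m}\Big),\qquad\Pi_2(z_2)=\prod_{l=0}^{m'-1}\Big(z_2-\frac l{2m}\Big).$$

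For $\mu,\nu\in\mathcal N$, we have $\mathcal L_\nu(\bar z_\mu)=\mathbf 1\{\mu=\nu\}$. Indeed, the upper and lower entries of the $d+1$ binomials are then nonnegative integers, and each set of entries sums to $m$.

Let $|\cdot|_1$ denote the sum of the absolute coefficients of a polynomial. This norm is submultiplicative and bounds the polynomial on $[-1,1]^d$. Each of the $m$ linear factors in the numerator of $\mathcal L_\nu$ has norm at most $(2d+1)m$, and the denominator is at least $m!/(d+1)^m$. Hence $|\mathcal L_\nu|_1\le[e(2d+1)(d+1)]^m$. Also, $|\Pi_i|_1\le2^{m+1}$.

If $\Pi_i$ has degree $r+1$, its derivative at the root $l/(2m)$ has modulus

$$\frac{l!\,(r-l)!}{(2m)^r}\ge\frac{r!}{(4m)^r}\ge e^{-4m}.$$

Differentiation multiplies $|\cdot|_1$ by at most the degree. We can therefore choose $c=c(d)\ge4$ so that

$$\sum_\nu|\partial\mathcal L_\nu|_1\le E,\qquad|\partial\Pi_i|_1\le E$$

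for every derivative $\partial$ of order $0$, $1$ or $2$. At each root, $|\Pi_i'|\ge1/E$. Note that $E=N^{o(1)}$ and $M/E\to0$.

**Step 2: prescribed zeros.** Put $\rho=E^{-4}$. Set $\theta_\nu=\rho\sum_{l\le J}3^{-l}\omega_{\nu,l}$ for $\nu\in\mathcal N'$, and $\theta_\nu=0$ otherwise. Let $e_1,e_2$ be the first two coordinate vectors.

The matrix $[\mathcal L_\nu(\bar z_\mu+\theta_\mu e_1)]_{\mu,\nu}$ differs from the identity by at most $E\rho\le1/2$ in the maximum row-sum norm. Moreover, $|\Pi_1(\bar z_{\mu,1}+\theta_\mu)|\le E\rho$. Hence there are coefficients $|k_\nu|\le2E\rho$ such that

$$S_\omega(z)=\Pi_1(z_1)-\sum_\nu k_\nu\mathcal L_\nu(z)$$

vanishes at every $\bar z_\mu+\theta_\mu e_1$. Define

$$F_\omega(z)=A\,e^{-\|z\|^2/(2h^2)}\,\Pi_2(z_2)S_\omega(z),\qquad A=N^{-\frac12+\frac1{3(d+1)}}.$$

The polynomial $\Pi_2S_\omega$ has coefficient norm at most $2E^2$. Its degree is at most $\bar m=m+m'+1=\frac d{d+1}\frac L{\log L}+O(1)$. Expanding in the features (A.3) gives

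$$\|F_\omega\|_{\rm SE}\le2AE^2\max\{1,h\}^{\bar m}\sqrt{\bar m!}\le A\,N^{\frac d{2(d+1)}+o(1)}=N^{-\frac1{6(d+1)}+o(1)}.$$

This proves claim 1.

**Step 3: behavior near a node.** Let $\nu\in\mathcal N'$ and $z=\bar z_\nu+te_1+ye_2$, with $|t|,|y|\le\rho$. On this square,

$$|\partial_1S_\omega-\Pi_1'(\bar z_{\nu,1})|\le E\rho+2E^2\rho\le3E^{-2},\qquad|\partial_2S_\omega|\le2E^{-2}.$$

Suppose that $|y|\le|t-\theta_\nu|$. Integrating from the prescribed zero and using $|\Pi_1'(\bar z_{\nu,1})|\ge1/E$ gives

$$S_\omega(z)=\Pi_1'(\bar z_{\nu,1})(t-\theta_\nu)(1+O(1/E)).$$

Since $\bar z_{\nu,2}$ is a root of $\Pi_2$, we likewise have $\Pi_2(z_2)=\Pi_2'(\bar z_{\nu,2})\,y\,(1+O(1/E))$. Therefore

$$F_\omega(z)=A\,c_\nu\,y\,(\theta_\nu-t)\,(1+O(1/E)), \tag{C.2}$$

where $c_\nu=-e^{-\|\bar z_\nu\|^2/(2h^2)}\Pi_1'(\bar z_{\nu,1})\Pi_2'(\bar z_{\nu,2})$. This coefficient does not depend on $\omega$, and $1/|c_\nu|=O(E^2)$.

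**Step 4: queries.** For $1\le i\le n_0$, the $i$th query of block $(\nu,j)$ has

$$t=\rho\sum_{l<j}3^{-l}\omega_{\nu,l},\qquad y=\Big(1+\frac i{N^2}\Big)\frac{3^j\varepsilon}{A\rho c_\nu}.$$

Claim 2 is immediate. We have $\rho3^{-j}/2\le|\theta_\nu-t|\le\rho$. Since $(\log9)/7<1/3$,

$$\frac{|y|}{|\theta_\nu-t|}\le\frac{4\cdot9^J\varepsilon}{A\rho^2|c_\nu|}\le N^{\frac1{d+1}\left(\frac{\log9}7-\frac13\right)+o(1)}\longrightarrow0.$$

Thus (C.2) applies and gives (C.1). The squares around different nodes are disjoint and lie in the unit ball. Within one square, different pairs $(j,i)$ give different values of $y$. All queries are therefore distinct. □

### C.2 Proof of Theorem 2

*Proof.* **Upper bound.** Apply Theorem 1 with $v=(5\sigma_b/4)^2$ and $\delta=1/N$. The failure event contributes at most $B$ to the expectation, and $H=o(G_N)$. Lemma 1 gives the leading coefficient $6\sqrt7\cdot5/4<20$.

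**Instances for the lower bound.** Draw $\omega$ uniformly. Present the blocks of Lemma C.1 node by node, with $j$ increasing at each node. Fill any remaining rounds with further distinct queries. The edge route takes no time and is always rated $f_0$.

For large $N$, we have $\sup|F_\omega|\le\|F_\omega\|_{\rm SE}\le t_0$. Before the interaction, assign to each query $z_n$ an independently drawn component of the mixture $Q^{F_\omega(z_n)}$ as its cloud law. At every other point $z$, use the first component of $Q^{F_\omega(z)}$.

Every resulting instance has a fixed query sequence and satisfies Assumption 1. Its means are $f_{\mathsf{edge}}=f_0$ and $f_{\mathsf{cloud}}=f_0+F_\omega$. With $g_0=(f_0+\beta D_{\max})/B<1$, the feature expansion gives

$$\|g\|_{\mathcal H}^2\le\frac2{C^2}\Big(2g_0^2+\frac{\|F_\omega\|_{\rm SE}^2}{B^2}\Big)\le g_0^2+o(1).$$

Thus Assumption 2 holds for large $N$. No query repeats, so given $\omega$ and the router's history, the cloud feedback in round $n$ has law $Q^{F_\omega(z_n)}$.

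**Testing one digit.** Fix a block $(\nu,j)$, and let $\omega'$ be $\omega$ with that digit flipped. The two query sequences agree through the end of this block. By (C.1), $|F_\omega-F_{\omega'}|$ equals $2\varepsilon3^{j'-j}+O(\varepsilon/E)$ on block $(\nu,j')$ for $j'\le j$. On the blocks of earlier nodes, it is $O(\varepsilon/E)$.

By (7) and the chain rule, the divergence between the two laws of the history through this block is at most

$$\frac{16n_0\varepsilon^2}{\sigma_b^2}\Big(4\sum_{l\ge0}9^{-l}+O(M/E)\Big)\le\frac{80n_0\varepsilon^2}{\sigma_b^2}=\frac12.$$

Pinsker's inequality bounds their total variation distance by $1/2$.

On block $(\nu,j)$, (C.1) shows that $F_\omega$ has sign $\omega_{\nu,j}$ and modulus at least $\varepsilon/3$. The optimal routes under $\omega$ and $\omega'$ are thus opposite. In each round of the block, the two probabilities of selecting the wrong route sum to at least $1/2$. Averaging over $\omega$ and summing over blocks gives

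$$\mathbb ER_N\ge\frac{Mn_0\varepsilon}{12}=(1+o(1))\frac{\sigma_b\sqrt{MN}}{12\sqrt{160}}\ge\frac{\sigma_b\sqrt{NG_N}}{1600}$$

for large $N$. Some instance has expected regret at least this average. □

### C.3 Proof of Corollary 1

*Proof.* The first claim follows by dividing the bounds in (9). For the second, the second moment of $\min\{D_{\rm c},b\}$ is $(2x^\alpha b^{2-\alpha}-\alpha x^2)/(2-\alpha)$. By stochastic monotonicity, it is largest at $(x_+,\alpha_-)$. The mean is bounded uniformly in $b$, $x$ and $\alpha$, which gives the stated asymptotics. □

## D REGRET WITH LEARNED TAKEOVER

Fix an epoch $j$ of length $T=2^j$. Implied constants depend only on the service and kernel parameters. Put $H_j=\log((2j+11)2^j/\delta)=O(\Lambda_j)$. By Lemma 1 with $N/\lambda=T^2$ and Lemma A.1, every regressor has $\sum\ell=O(\Lambda_j)$ over its updates.

### D.1 Joint Error of a Group of Regressors

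The next lemma shows that an entire dyadic level has the same order of error as a single regressor.

**Lemma D.1** (Group error). *Consider at most $T$ regressors with kernel $\kappa_0$ and regularization $1/T$. Regressor $i$ has a target $f_i$ of norm $O(1)$ with $|f_i(z_n)|\le c_i$. Its prediction $\widetilde f_{n,i}$ is clipped to $[-c_i,c_i]$, where $\sum_ic_i=O(1)$. In round $n$, the regressors in a set $S_n$ receive labels $y_{n,i}$.*

*Let $(\mathcal E_n)$ be a filtration such that the past, $z_n$ and $S_n$ are $\mathcal E_n$-measurable. Suppose that*

$$\sum_{i\in S_n}|y_{n,i}|\le3B,\qquad\mathbb E[|y_{n,i}|\mid\mathcal E_n]\le c_i\quad(i\in S_n).$$

*Write $\epsilon_{n,i}=\mathbb E[y_{n,i}\mid\mathcal E_n]-f_i(z_n)$. With probability at least $1-2e^{-H_j}$,*

$$\sum_n\sum_{i\in S_n}\big(\widetilde f_{n,i}-f_i(z_n)\big)^2=O\Big(\Lambda_j+\sum_n\sum_{i\in S_n}\epsilon_{n,i}^2\Big).$$

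*Proof.* We suppress indices in sums over updates. Let $p$ be the unclipped prediction error, and write $y-f=\epsilon+\eta$, where $\eta$ is centered. Put $\Sigma=\sum(1-\ell)p^2$. The regularization terms total $O(1)$, so Lemma A.1 gives

$$\Sigma\le O(1)+\sum\ell(y-f)^2+2\sum(1-\ell)p\epsilon+2\sum(1-\ell)p\eta.$$

In the first sum, each round contributes $O(1)$. Since $|y-f|=O(1)$, its contribution has conditional mean $O(\sum_{i\in S_n}\ell_{n,i}c_i)$. These means total $O(\Lambda_j)$. Lemma A.2 therefore bounds the sum by $O(\Lambda_j)$.

The second sum is at most $\Sigma/4+4\sum\epsilon^2$.

In the third sum, each round's contribution is centered and lies in an interval of length at most $12B\max_{i\in S_n}(1-\ell_{n,i})|p_{n,i}|$. Hoeffding's lemma and Ville's inequality bound the sum by $18\theta B^2\Sigma+H_j/\theta$ for any fixed $\theta>0$. Taking $\theta=1/(72B^2)$ gives $\Sigma/4+O(H_j)$.

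Thus $\Sigma=O(\Lambda_j+\sum\epsilon^2)$. Each clipped squared error is at most $\min\{p^2,4c_i^2\}\le(1-\ell)p^2+4\ell c_i^2$. Summing proves the claim. □

### D.2 Proof of Theorem 3

*Proof.* **Step 1: applying the group bound.** Treat each dyadic level as one group, and each of the other three regressors as its own group. All targets have norm $O(1)$, by Assumption 3 and because constants belong to the RKHS.

By Assumption 3, replacing $\widetilde f_{n,\rm to}$ with $f_{\rm to}(z_n)$ in (5) gives a variable with conditional mean $f_s(z_n)$. The label of an interval $I=(s',s'']$ is

$$(Y_{\rm c}-\widetilde f_{n,\rm to})\mathbf 1\{D_{\rm c}\in I\}-\beta\big(\min\{D_{\rm c},s''\}-\min\{D_{\rm c},s'\}\big).$$

The Pareto density is at most $2/s_-$ on $[s_-,s_+]$. Hence the expected absolute label is at most $(\beta+4B/s_-)|I|$. The same calculation bounds $|f_{s''}(z_n)-f_{s'}(z_n)|$ for any interval. In particular, restricting the oracle to the grid loses $O(1)$ over the epoch.

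The intervals of one level are disjoint, so their absolute labels sum to at most $2B+\beta(s_+-s_-)\le3B$. Lemma D.1 therefore applies to every group. For the restart regressor, take $\mathcal E_n$ to be $\mathcal G_n$ together with the takeover indicator. For the others, take $\mathcal E_n=\mathcal G_n$.

**Step 2: label bias.** The edge and restart labels are unbiased. Let $\zeta_n=\widetilde f_{n,\rm to}-f_{\rm to}(z_n)$. By Lemma D.1, the sum of $\zeta_n^2$ over takeovers is $O(\Lambda_j)$.

Every cloud request leads to a takeover with conditional probability at least $(x_-/s_+)^2$. Lemma A.2 therefore bounds the sum of $\zeta_n^2$ over all cloud requests by $O(\Lambda_j)$.

The bias of an interval label has modulus $|\zeta_n|\Pr(D_{\rm c}\in I\mid\mathcal G_n)$. The bias of the label for $f_{s_0}$ has modulus at most $|\zeta_n|$. Within each of these groups, the squared biases in a cloud round thus sum to at most $\zeta_n^2$. Every group consequently has total squared error $O(\Lambda_j)$ over its updates.

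**Step 3: error of the utility curve.** Let $p_n(a)$ be the error in the predicted utility of action $a$. Define $e_n(\mathsf{edge})=|p_n(\mathsf{edge})|$ and $e_n(s_i)=\max_{i'\le i}|p_n(s_{i'})|$.

Each prediction entering $e_n(a_n)$ is a sum over at most $j+2$ regressors, all of which are updated in round $n$. Cauchy–Schwarz and Step 2 give $\sum_ne_n(a_n)^2=O(j^2\Lambda_j)$. Clipping ensures that all predicted utilities are $O(1)$. With $m_n=\mathbb E[e_n(a_n)^2\mid\mathcal F_n]$, Lemma A.2 therefore gives

$$\sum_nm_n=O(j^2\Lambda_j). \tag{D.1}$$

**Step 4: per-round regret.** Let $a^*$ be the best action in the ordered list. It satisfies $\widehat\Delta(a^*)\le\tau$ with probability $1/(1+\gamma\widehat\Delta(a^*))$. On that event, if $a^*$ is edge, the first candidate is edge. Otherwise, the last candidate is a threshold at least $a^*$. Hence $p_n(a^*)^2\le2(1+\gamma\widehat\Delta(a^*))m_n$. The AM–GM inequality gives

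$$|p_n(a^*)|\le\widehat\Delta(a^*)+\frac1\gamma+\frac{\gamma m_n}2,\qquad\mathbb E[|p_n(a_n)|\mid\mathcal F_n]\le\frac1{2\gamma}+\frac{\gamma m_n}2.$$

The predicted gaps are at most a constant $c'$, and $\gamma\le\sqrt T$. Therefore

$$\mathbb E[\widehat\Delta(a_n)\mid\mathcal F_n]\le\mathbb E\min\{\tau,c'\}=\frac{\log(1+\gamma c')}\gamma=O(j/\gamma).$$

The regret against $a^*$ equals $\widehat\Delta(a_n)-\widehat\Delta(a^*)+p_n(a_n)-p_n(a^*)$. Its conditional mean is thus at most $O(j/\gamma)+\gamma m_n$.

**Step 5: summing epochs.** By (D.1), Lemma A.2 and the trivial bound $BT$, the regret in the epoch is

$$O\big(Tj/\gamma+\gamma j^2\Lambda_j+\min\{T,\Lambda_j\}\big)=O\big(j^{3/2}\sqrt{T\Lambda_j}\big).$$

We used two events for each of the $j+4$ groups and three further applications of Lemma A.2. The failure probability in epoch $j$ is therefore at most $(2j+11)e^{-H_j}=\delta2^{-j}$. Per-round regret is nonnegative, so an unfinished epoch is covered by the bound for the whole epoch. Summing over $j\le\log_2(N+1)$ proves the upper bound.

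**Lower bound.** Use the family from Case 1 of Appendix B.2 with $b=s_-$. Rate every restart and every cloud answer arriving after $s_-$ as zero, and let restarts take no time. Whatever the value of $\sigma_{s_-}$, the laws of $(Y_{\rm c},D_{\rm c})$ satisfy (7) with $1$ in place of $\sigma_b$. By data processing, so does the feedback at any threshold.

Apply the construction of Appendix C with $1$ in place of $\sigma_b$. Then $f_{\rm to}=0$ and

$$f_s=f_0+F_\omega-\beta\,\mathbb E\big[\min\{D_{\rm c},s\}-\min\{D_{\rm c},s_-\}\big].$$

The normalized constant parts lie in $[0,g_0]$, so the norm calculation in Appendix C.2 verifies Assumption 3. The best threshold is $s_-$, and selecting the wrong route at any threshold costs at least $|F_\omega(z_n)|$. The testing argument of Appendix C.2 now gives $\mathbb ER_N\ge\sqrt{NG_N}/1600$ for some instance. □
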